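# Privacy Forces Communication: Tight Round Complexity for Non-Convex Federated Learning with I.I.D. Clients in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as DP-FedAdamW take many local steps per round and try to repair the client drift caused by Differential Privacy (DP). We determine how many rounds any such method can save in the worst case. Consider $L$-smooth, $\sqrt{L\Delta}$-Lipschitz non-convex losses with initial gap $\Delta$. Gradient descent reaches gradient norm $\alpha$ in $O(T)$ steps, where $T=L\Delta/\alpha^2$. Each of $N$ clients holds $n$ samples from the *same* distribution, and the transcript must be sample-level $(\varepsilon,\delta)$-DP against the server, with $\delta\le1/(20nN)$.

We prove that, in dimension polynomial in $Q=n+T+\varepsilon+\log N$, every protocol needs at least $\lfloor cT/\log Q\rfloor$ rounds for an absolute constant $c>0$, even with unlimited local computation and message length. Without privacy, one sample and one round solve the same instances. A simple algorithm matches the bound. The round complexity is $\Theta(T/\log n)$ when $\log n\lesssim T\lesssim\sqrt n$, $\varepsilon<1$, the dimension exceeds a fixed polynomial in $n$, and the number of clients is sufficiently large but at most $e^n$.

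## 1. Introduction

Federated Learning (FL) saves communication by letting clients take many optimization steps between rounds [1]. In Differentially Private FL (DPFL) with an untrusted server, everything a client sends must also protect each of its samples.

Liu et al. [2] report that privacy noise makes local models drift apart. Their optimizer, DP-FedAdamW, counters this with shared second moments, a bias correction and an alignment term. Their stated convergence bound still contains a term $L\Delta/R$, where $R$ is the number of rounds, and local steps do not reduce it. That bound therefore asks for order $T=L\Delta/\alpha^2$ rounds, as many as gradient descent.

One might blame the optimizer or the heterogeneity of the data. Removing both explanations leaves the following question: **If all clients sample from one distribution, and each could solve the problem alone, how many rounds does privacy itself cost?**

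We show that in high dimension privacy can raise the cost from one round to nearly $T$. No choice of optimizer state, drift correction or message format avoids this.

**Challenges.** Three obstacles stand in the way of a proof. **(i) Every client sees the whole objective**, so no part of it can be hidden. **(ii) Saddle points count as solutions**, so the hard function must have no easy stationary point. **(iii) Sampling noise must not create new solutions** when the losses are averaged. Section 4 explains each one.

**Our contributions** are the following. All concern smooth Lipschitz losses and i.i.d. clients.

- **A lower bound for all private protocols.** With $Q=n+T+\varepsilon+\log N$, dimension $d\ge Q^C$ and $\delta\le1/(20nN)$, at least $\lfloor cT/\log Q\rfloor$ rounds are necessary. One sample solves the same instances without privacy (Theorem 2).
- **A matching algorithm.** Clients take $\Theta(\log n)$ noiseless steps and perturb only the endpoint. For $n\gtrsim T^2$, $\varepsilon<1$ and enough clients, this uses $O(\lceil T/\log n\rceil)$ rounds (Theorem 1). The two bounds agree up to constants in the regime of Theorem 3.
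- **A separation from convex learning.** For convex losses, the same algorithm needs one round once $n\gtrsim T^3$ and there are enough clients.

## 2. Related work

**Table 1.** Comparison with existing lower bounds.

| Work | Clients | Algorithms covered | Conclusion |
|---|---|---|---|
| [5, 7] | $n$ samples each | Private | Bounds on error |
| [8] | Heterogeneous, non-private | Zero-respecting | $\Omega(T)$ rounds for unrestricted heterogeneity |
| [9] | I.i.d., convex, non-private | Limited oracle calls per round | Minimax rate up to logarithms |
| [10, 11] | One sample each | Locally private | Separations by number of rounds |
| This paper | I.i.d., each able to solve the task | All private protocols | $\lfloor cT/\log Q\rfloor$ rounds for $d\ge Q^C$ |

**Differentially Private Federated Learning.** Sample-level privacy against the server is studied in [3, 4]. Lowy, Ghafelebashi and Razaviyayn [5] give non-convex algorithms and a lower bound on accuracy. Gao et al. [6] give communication-efficient algorithms for convex losses. Auddy, Peng and Paul [7] bound the estimation error of multi-round protocols. Our bound concerns the regime where there are enough clients to attain the target accuracy and only the number of rounds is in question.

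**Round complexity.** The non-private bounds [8, 9] rely on heterogeneity or on limited oracle access. They do not apply when a client can find a solution by itself. In local DP, Joseph, Mao and Roth [10] separate rounds by pointer chasing, and Dagan and Feldman [11] show that large-margin learning needs interaction. These are the closest earlier results, but there each user holds one sample and cannot solve the task.

**Borrowed ideas.** Hypercontractivity was used to limit agreement between correlated sources in [12, 13]. Our use of privacy is a simple form of the max-information argument of [14]. Nested sets of unseen table entries appear in quantum depth lower bounds [15]. We also use random Fourier features [16], Lasry–Lions regularization [17] and the interpolation underlying the Lovász extension. The algorithm combines stability of gradient descent [18] with output perturbation [19].

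**Our contributions.** To our knowledge, no earlier result forces many rounds of private non-convex optimization on i.i.d. clients that can each solve the problem. The new ingredients are a round-elimination argument for noisy tables and a smooth embedding that has no spurious stationary points.

## 3. DPFL framework

Client $i\in[N]$ holds a dataset $X^i$ of $n$ samples. All $nN$ samples are drawn independently from an unknown distribution $\mathcal D$. The loss $\ell$ is public, and the population risk is
$$F(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta;z),\qquad\theta\in\mathbb R^d .$$

A *protocol* has a public random seed and $R$ rounds. In each round, every client sends a possibly empty message. The message may depend arbitrarily on the client's data, its private randomness, the seed and all messages of earlier rounds. Messages are finite strings of unrestricted length or, more generally, have densities with respect to a fixed $\sigma$-finite measure. In the latter case, sums over messages below are integrals.

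The server computes $\hat\theta$ from the seed and the transcript. The protocol *succeeds* on $\mathcal D$ if $\|\nabla F(\hat\theta)\|\le\alpha$ with probability at least $3/4$. This model includes finite-precision implementations of DP-FedAvg, DP-SCAFFOLD [3] and DP-FedAdamW, with any number of local steps.

## 4. Motivation and challenges

**Challenge 1: Every client sees the whole objective.** The difficulty must come from agreement. A single private client cannot communicate a high-dimensional solution, so many clients must report nearly the same one. We use a chain of choices, each with exponentially many correct answers. Clients with slightly different data make different choices, and each choice determines which data matter for the next.

**Challenge 2: Saddle points count as solutions.** If a landscape branches into several valleys, it usually has saddles between them. A protocol could return such a saddle without making any choice. We replace branching by a surface that expands continuously, doubling the resolution of the choices at each step.

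**Challenge 3: Sampling noise must not create new solutions.** An answer that is barely correct for one sample may be incorrect for another. A fixed tolerance would make their losses very different, and their average could have new stationary points. We let the optimizer increase the tolerance, and we reset it periodically so that it stays small.

## 5. Methodology

Sections 5.1–5.3 define the hard loss. Let $M$ be a large integer, eventually proportional to $T$, and let $m$ be the integer fixed in (4) below. Put
$$\kappa=M^{-3},\qquad\Lambda=(mM)^8,\qquad S=\Big\lfloor\frac{M}{2\log_2\Lambda}\Big\rfloor,\qquad q=mS .$$
Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$. We write $v=(v_1,\dots,v_S)$ with blocks in $\mathbb R^m$.

### 5.1 Noisy fixed-point tables

For **Challenge 1**, fix a level $j\in[S]$ and the mesh $\eta_j=\Lambda^{1/2-j}$. For $\xi$ in the unit ball of $\mathbb R^{m(j-1)}$, let $\lambda(\xi)$ be the distribution of the grid point $\eta_j\lfloor\xi/\eta_j+r\mathbf 1\rfloor$, where $r$ is uniform on $[0,1)$. Its support consists of at most $q$ points, each within $\sqrt q\,\eta_j$ of $\xi$. We call them the *corners* of $\xi$, and set $\bar\lambda=\lambda/\|\lambda\|_2$.

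The *addresses* of level $j$ are all such corners. Level 1 has one empty address. A *table* $W$ has a row $W_{j,u}\in\mathbb R^m$ for every level $j$ and address $u$. For $v\in\mathbb B$, define
$$H^W_j(v)=\frac{\Lambda^{-j}}{\sqrt m}\sum_u\bar\lambda_u(v_{<j})\,W_{j,u},\qquad
\operatorname{res}_W(v)=\max_j\Lambda^j\|v_j-H_j^W(v)\| .$$
The underlying task is to find $v$ with $\operatorname{res}_W(v)\le1/10$. A sample from $\mathcal D_W$ is a noisy copy $W+\kappa Z$ of the entire table, with $Z$ standard Gaussian.

Define the norm $\|W\|_*=m^{-1/2}\max\|\sum_ua_uW_{j,u}\|$. The maximum is over levels $j$ and unit vectors $a$ supported on the union of the corner sets of two points. Call $W$ *regular* if $\|W\|_*\le20M$.

### 5.2 Smooth embedding

For **Challenge 2**, let $\Psi$ be the unit-norm feature map of Lemma 2. Fix a smooth ramp $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[2,\infty)$ and $\phi'>0$ in between. Set
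$$w(s,v)=\big(\phi(s-k)\,\Psi(2^kv)\big)_{k=0}^{M-1},\qquad s\in[2,M],\quad v\in\mathbb B .$$
This vector records $v$ to resolution about $2^{-s}$.

Let $\gamma>0$ be a small absolute constant, and put $b=\gamma^2/6$ and $P=400M/b$. For regular $W$, an *atom* is a triple $(\tau,s,v)$ with $\tau\ge60P\operatorname{res}_W(v)$. Its *position* is $p=(\tau,w(s,v))$. For $\theta=(t,x)$ with $t\in\mathbb R$, define
$$\Phi_W(z)=\min_{\text{atoms}}\Big\{\tfrac12\|z-p\|^2-\gamma s\Big\},\qquad
\Gamma_W(\theta)=\max_z\big\{\Phi_W(z)-\|z-\theta\|^2\big\}. \tag{1}$$
The term $-\gamma s$ rewards higher resolution. The coordinate $t$ sets the tolerated residual.

Next we control the growth in $x$. Let $\operatorname{hub}(x)=\|x\|^2$ for $\|x\|\le20\sqrt M$, and $\operatorname{hub}(x)=40\sqrt M\|x\|-400M$ otherwise. Let $\zeta$ decrease smoothly from $1$ on $[0,20]$ to $0$ on $[40,\infty)$, with $|\zeta'|\le1/10$. Put
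$$\Xi_W(t,x)=\zeta\big(\|x\|/\sqrt M\big)\big(\Gamma_W(t,x)-\|x\|^2\big)+\operatorname{hub}(x).$$

### 5.3 Periodic tolerance

For **Challenge 3**, let $\chi(t)=\sin^2(\pi t/(2\sqrt M))$ on $[0,\sqrt M]$ and $\chi(t)=1$ afterwards. For $t\in[0,P]$, set
$$h_W(t,x)=\chi(t)\big[\Xi_W(t,x)+bt\big]+(1-\chi(t))\big[\Xi_W(t+P,x)+b(t+P)\big], \tag{2}$$
and extend periodically in $t$. Up to rescaling, the loss of a sample table $X$ is
$$\ell(\theta;X)=h_{X^\circ}(\theta),\qquad X^\circ=X/\max\{1,\|X\|_*/(20M)\}. \tag{3}$$

### 5.4 A matching algorithm

> **Algorithm 1: Local descent with endpoint noise**
>
> **Input:** rounds $R\le N$, local steps $K$, smoothness $L$, noise level $\sigma$.
>
> 1. Form $R$ disjoint groups of $\lfloor N/R\rfloor$ clients. Set $\theta^0=0$.
> 2. Draw $(r^*,k^*)$ uniformly from $\{0,\dots,R-1\}\times\{0,\dots,K-1\}$.
> 3. For $r=0,\dots,r^*$:
>    - Each client of group $r$ runs gradient descent on its empirical loss from $\theta^r$, with step size $1/L$. It takes $K$ steps if $r<r^*$ and $k^*$ steps if $r=r^*$.
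>    - It sends its endpoint plus $\mathcal N(0,\sigma^2I)$.
>    - The server averages the messages to obtain $\theta^{r+1}$.
> 4. Output $\hat\theta=\theta^{r^*+1}$.

## 6. Theoretical analysis

### 6.1 Convergence analysis

**Assumption 1 (Smoothness).** Each $\ell(\cdot;z)$ has an $L$-Lipschitz gradient.

**Assumption 2 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 3 (Bounded gradients).** $\|\nabla\ell(\theta;z)\|\le G:=\sqrt{L\Delta}$ for all $\theta,z$.

This is the natural scale for $G$, since the first two assumptions give $\|\nabla F(0)\|\le\sqrt{2L\Delta}$. The lower bound also applies to any class with larger $G$. Throughout, $T=L\Delta/\alpha^2\ge1$.

**Theorem 1 (Convergence).** *Let Assumptions 1–3 hold and let $\varepsilon,\delta\in(0,1)$. Put $a_K=2^K$, or $a_K=K$ if every loss is convex. With $\sigma=4a_KG\sqrt{\log(2/\delta)}/(Ln\varepsilon)$, Algorithm 1 is $(\varepsilon,\delta)$-private in the sense of Definition 1 below, and*
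$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{8L\Delta}{RK}+38\,a_K^2G^2\Big(\frac1n+\frac{16\,d\log(2/\delta)}{n^2\varepsilon^2\lfloor N/R\rfloor}\Big).$$

For convex losses, $R=1$ and $K=\lceil64T\rceil$ succeed once $n\ge CT^3$ and $N$ is large enough. For non-convex losses, the drift factor $4^K$ limits $K$ to $O(\log n)$. The next results show that this limit is intrinsic.

### 6.2 Privacy analysis

**Definition 1 (Sample-level DP against the server).** A protocol is *$(\varepsilon,\delta)$-private* if, for every value of the seed, its transcript $\pi$ satisfies
$$\Pr[\pi\in E\mid\mathbf X]\le e^\varepsilon\Pr[\pi\in E\mid\mathbf X']+\delta$$
for all events $E$ and all inputs $\mathbf X,\mathbf X'$ that differ in one sample of one client.

**Theorem 2 (Rounds forced by privacy).** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\ge0$, $\delta\le1/(20nN)$, $Q=n+T+\varepsilon+\log N$ and $d\ge Q^C$. There are a loss and a family of distributions, satisfying Assumptions 1–3, such that:*

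1. *Every $(\varepsilon,\delta)$-private protocol with fewer than $\lfloor cT/\log Q\rfloor$ rounds has $\Pr[\|\nabla F(\hat\theta)\|\le\alpha]\le1/4$ on some distribution in the family.*
2. *Every distribution in the family satisfies $\mathbb E\sup_\theta\|\nabla\ell(\theta;z)-\nabla F(\theta)\|^2\le\alpha^2/16$. Without privacy, $O(T)$ gradient steps on a single sample succeed.*

Let $R^*$ be the least $R$ such that, for every loss satisfying Assumptions 1 and 3, some $(\varepsilon,\delta)$-private $R$-round protocol succeeds on all distributions satisfying Assumption 2.

**Theorem 3 (Round complexity).** *There is an absolute constant $C$ such that, if $0<\varepsilon<1$, $0<\delta\le1/(20nN)$ and*
$$T\ge C\log n,\qquad n\ge CT^2,\qquad d\ge n^C,\qquad\frac{CT^2d\log(2/\delta)}{n^{7/4}\varepsilon^2}\le N\le e^n,$$
*then*
$$R^*=\Theta\Big(\frac{L\Delta}{\alpha^2\log n}\Big).$$

These conditions can be met with $n,d,N$ and $1/\delta$ all polynomial in $T$. In this regime, the $L\Delta/R$ term stated for DP-FedAdamW cannot be improved by more than a factor of order $\log n$ by any private method, even without heterogeneity. The proofs are in the Supplementary Material and do not rely on the analysis in [2].

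## 7. Conclusion

For smooth non-convex losses in high dimension, privacy against the server can force nearly as many rounds as gradient descent takes steps. This happens even when every client could solve the problem alone. In the regime of Theorem 3, a logarithmic number of local steps already achieves the best possible saving.

The result is a worst-case statement. Its samples are exponentially large tables, and we have not optimized the polynomial bound on the dimension. It does not cover trusted servers or secure aggregation, and it does not rule out gains on particular models. A guarantee of larger savings must use additional structure, such as convexity.

# Supplementary Material

## A. Theoretical analysis details

### A.1 Main lemmas

Let $U_\rho\psi(x)=\mathbb E\,\psi(\rho x+\sqrt{1-\rho^2}Z)$. We use two standard facts about the standard Gaussian measure.

- **Hypercontractivity [20].** $\|U_\rho\psi\|_{r'}\le\|\psi\|_r$ whenever $1<r\le r'$ and $\rho^2\le(r-1)/(r'-1)$.
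- **Poincaré inequality.** $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$.

**Lemma 1 (Functions of noisy copies).** *Let $W,Z_1,\dots,Z_n$ be independent standard Gaussian vectors, and let $Y$ be independent of them. Let $f\ge0$ be a function of $(W+\kappa Z_1,\dots,W+\kappa Z_n,Y)$. Put $\mu=\mathbb Ef<\infty$, $g=\mathbb E[f\mid W]$ and $\nu=n/\kappa^2\ge1$.*

*(a) For $B_1,B_2\ge1$,*
$$\mathbb E\big[f\,\mathbf 1\{B_2\mu<f\le B_1g\}\big]\le\sqrt{B_1}\,B_2^{-1/(6\nu)}\mu .$$

*(b) If $\mathcal A=\mathcal A(W)$ is a set of coordinates with $\Pr[k\in\mathcal A]\le p$ for every $k$, then*
$$\mathbb E\sum_{k\in\mathcal A}(\partial_kg)^2\le4\nu\,p^{1/(8\nu)}\,\mathbb Ef^2 .$$

*Proof.* The sample mean, normalized to unit variance, is sufficient for $W$. Its correlation with $W$ is $\rho=\sqrt{\nu/(\nu+1)}$. Hence $g=U_\rho\bar f$, where $\bar f$ is the conditional expectation of $f$ given this mean. Passing from $f$ to $\bar f$ does not increase any $L^r$ norm with $r\ge1$.

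(a) Let $E=\{f>B_2\mu\}$, so that $\Pr E\le1/B_2$. Let $r=1+\rho^2$. The left side is at most $\sqrt{B_1}\,\mathbb E[\sqrt f\,\mathbf 1_E\sqrt g]$. Cauchy–Schwarz, hypercontractivity and Hölder's inequality give
$$\mathbb E[\sqrt f\,\mathbf 1_E\sqrt g]\le\sqrt\mu\,\big\|\mathbb E[\sqrt f\,\mathbf 1_E\mid W]\big\|_2\le\sqrt\mu\,\|\sqrt f\,\mathbf 1_E\|_r\le\mu\,(\Pr E)^{1/r-1/2}.$$
Finally, $1/r-1/2=1/(4\nu+2)\ge1/(6\nu)$.

(b) Put $\psi=U_{\sqrt\rho}\bar f$ and $r=1+1/\rho$. Then $\partial_kg=\sqrt\rho\,U_{\sqrt\rho}\partial_k\psi$, so $\|\partial_kg\|_r\le\|\partial_k\psi\|_2$. By Hölder's inequality, the left side is at most $p^{1-2/r}\,\mathbb E\|\nabla\psi\|^2$. The Hermite expansion gives
$$\mathbb E\|\nabla\psi\|^2\le\max_{l\in\mathbb N}l\rho^l\cdot\mathbb Ef^2\le\frac{\rho}{1-\rho}\,\mathbb Ef^2\le4\nu\,\mathbb Ef^2 .$$
Also $1-2/r=(1-\rho)/(1+\rho)\ge1/(8\nu)$. ∎

**Lemma 2 (Feature map).** *For some $D\le C(q^4+qM)$, there is a smooth map $\Psi$ from $\mathbb R^q$ to the unit sphere of $\mathbb R^{2D}$ with two properties. Its first and second derivatives along any unit direction have norm at most $2$. Moreover,*
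$$1-\langle\Psi(y),\Psi(y+\xi)\rangle\ge\tfrac1{12}\min\{1,\|\xi\|^2\}\qquad\text{whenever }\|\xi\|\le2^M .$$

*Proof.* Take $\Psi(y)=D^{-1/2}(\cos\langle\omega_l,y\rangle,\sin\langle\omega_l,y\rangle)_{l\le D}$ with independent standard Gaussian $\omega_l$. The inner product is $k(\xi)=D^{-1}\sum_l\cos\langle\omega_l,\xi\rangle$.

For $D\ge Cq^4$, apply Chebyshev's inequality in Frobenius norm to the empirical second and fourth moment tensors. With probability at least $0.9$, all $\xi$ satisfy
$$\tfrac12\|\xi\|^2\le\frac1D\sum_l\langle\omega_l,\xi\rangle^2\le\tfrac32\|\xi\|^2,\qquad\frac1D\sum_l\langle\omega_l,\xi\rangle^4\le4\|\xi\|^4 .$$
These inequalities give the derivative bounds and make $k$ $\sqrt{3/2}$-Lipschitz. Together with $1-\cos a\ge a^2/2-a^4/24$, they prove the claim for $\|\xi\|\le1$.

The shell $1\le\|\xi\|\le2^M$ has a $0.1$-net of size $e^{O(qM)}$. For $D\ge CqM$, Hoeffding's inequality gives $k\le e^{-1/2}+0.1$ on the net with probability at least $0.9$. On both events, $k<11/12$ on the whole shell. ∎

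### A.2 Parameters and notation

Set
$$\nu=nM^6,\quad\beta=\frac1{100NM},\quad B_1=(2e^\varepsilon)^n,\quad B_2=\Big(\frac{\sqrt{B_1}}\beta\Big)^{6\nu},\quad m=\Big\lceil16\nu\log\frac{4N\sqrt{\nu B_2}}\beta\Big\rceil. \tag{4}$$
Then $m=O\big(\nu^2(n(1+\varepsilon)+\log(NM))\big)$.

The letters $c,C$ denote positive absolute constants that may change between lines. In Lemmas 5 and 6 they do not depend on $\gamma$. We fix $\gamma$ small enough for those lemmas, and then assume $M\ge M_0$ for a large absolute constant $M_0\ge\gamma^{-2}$. We also assume $S\ge1$. The remaining cases are treated at the end of the proof of Theorem 2.

Every vector is *$0$-valid*. A vector $\xi$ with at least $j$ blocks is *$j$-valid* for $W$ if:

- $\xi$ is $(j-1)$-valid and $\|\xi_{\le j}\|\le1$;
- every level-$j$ corner of $\xi_{<j}$ is $(j-1)$-valid;
- $\Lambda^j\|\xi_j-H^W_j(\xi)\|\le1/5$.

This property depends only on $\xi_{\le j}$ and levels $1,\dots,j$ of $W$.

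### A.3 Proof of Theorem 1

A gradient step on an empirical loss is a $2$-Lipschitz map, and it is $1$-Lipschitz for convex losses. Replacing one sample moves this map by at most $2G/(Ln)$. The endpoint therefore has sensitivity at most $2a_KG/(Ln)$.

For $\varepsilon<1$, Gaussian noise gives $(\varepsilon,\delta)$-DP when its standard deviation exceeds the sensitivity times $\sqrt{2\log(1.25/\delta)}/\varepsilon$ [22, Theorem A.1]. Each client speaks at most once, so the transcript is private.

For accuracy, imagine running all $R$ rounds in full. Let $\vartheta_{r,k}$ be the $k$-th iterate of gradient descent on $F$ from $\theta^r$. These iterates are independent of the data of group $r$. At each of them, a client's empirical gradient has root-mean-square error at most $G/\sqrt n$.

By the same Lipschitz recursion, the client's $k$-th iterate is within $a_KG/(L\sqrt n)$ of $\vartheta_{r,k}$ in root mean square, for every $k\le K$. The average of the noisy $k$-step endpoints thus has mean squared distance from $\vartheta_{r,k}$ at most
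$$\eta^2=\frac{a_K^2G^2}{L^2n}+\frac{d\sigma^2}{\lfloor N/R\rfloor}.$$

Put $e_r=\theta^{r+1}-\vartheta_{r,K}$. Since $\|\nabla F(\vartheta_{r,K})\|\le2\|\nabla F(\vartheta_{r,K-1})\|$, smoothness gives
$$F(\theta^{r+1})\le F(\vartheta_{r,K})+\frac1{4L}\|\nabla F(\vartheta_{r,K-1})\|^2+\frac{9L}2\|e_r\|^2 .$$
Each population step decreases $F$ by at least $\|\nabla F(\vartheta_{r,k})\|^2/(2L)$. Summing over rounds,
$$\frac1{RK}\sum_{r<R}\sum_{k<K}\mathbb E\|\nabla F(\vartheta_{r,k})\|^2\le\frac{4L\Delta}{RK}+18L^2\eta^2 .$$
Finally, $\mathbb E\|\nabla F(\hat\theta)\|^2\le2\,\mathbb E\|\nabla F(\vartheta_{r^*,k^*})\|^2+2L^2\eta^2$, which gives the stated bound. ∎

### A.4 Proof of Theorem 2

Lemmas 3 and 4 show that the table problem needs $S$ rounds. Lemmas 5–7 show that every approximate stationary point solves it.

**Lemma 3 (Tables).**

*(a) A standard Gaussian table satisfies $\mathbb E\|Z\|_*\le M$.*

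*(b) For regular $W$, the map $H^W$ is $1/M$-Lipschitz and has norm at most $1/M$ on $\mathbb B$. If $\operatorname{res}_W(v)\le1$, then $\|v\|\le1/M$.*

*(c) If $W$ is regular and $\operatorname{res}_W(v)\le1/10$, then every $\xi$ with $\|\xi_{\le j}-v_{\le j}\|\le\Lambda^{-j}/20$ is $j$-valid.*

*Proof.* (a) Each level has at most $\Lambda^{Sq}$ addresses. A corner set is determined by its lowest corner and the order, with ties, in which coordinates round up. There are at most $(q+1)^q$ such orders. Hence $\sqrt m\|Z\|_*$ is the largest operator norm among at most $\Lambda^{5Sq}$ Gaussian matrices, each of size at most $m\times2q$.

Each norm has mean at most $\sqrt m+\sqrt{2q}$ and, once centered, is subgaussian with variance proxy $1$ [21]. Therefore
$$\mathbb E\|Z\|_*\le1+\sqrt{2S}+S\sqrt{10\log\Lambda}\le M .$$

(b) Coupling the two roundings gives $\|\lambda(\xi)-\lambda(\xi')\|_1\le2\|\xi-\xi'\|_1/\eta_j$. Since $\|\lambda\|_2\ge q^{-1/2}$, the map $\bar\lambda$ is $4q/\eta_j$-Lipschitz. So $H^W_j$ is $80qM\Lambda^{-1/2}$-Lipschitz and has norm at most $20M\Lambda^{-j}$. The claims follow from $\Lambda=(mM)^8$ and $S\le M$.

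(c) Use induction on $j$. The corners of $\xi_{<j}$ lie within $\Lambda^{-j}/20+\sqrt q\,\eta_j\le\Lambda^{1-j}/20$ of $v_{<j}$. They and $\xi$ are thus $(j-1)$-valid. By (b), $\|\xi_{\le j}\|\le1$ and $\Lambda^j\|\xi_j-H^W_j(\xi)\|\le1/10+2/20$. ∎

**Lemma 4 (Round elimination).** *Let $W$ be standard Gaussian, and let the clients sample from $\mathcal D_W$. If $\delta\le1/(20nN)$, an $(\varepsilon,\delta)$-private protocol with $R<S$ rounds outputs an $S$-valid vector with probability at most $1/5$.*

*Proof.* Fix the seed.

**Step 1: Hidden rows.** Let $\mathcal A_j$ be the set of rows of levels greater than $j$ whose addresses are $j$-valid. Then $\mathcal A_0$ contains all rows, and $\mathcal A_j\subseteq\mathcal A_{j-1}$.

Let $\mathcal F_j$ reveal levels $1,\dots,j$, which determine $\mathcal A_j$, and then all other rows outside $\mathcal A_j$. These $\sigma$-fields increase with $j$. Given $\mathcal F_j$, the rows in $\mathcal A_j$ are independent standard Gaussians.

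For every fixed $\xi$,
$$\Pr[\xi\text{ is }j\text{-valid}\mid\mathcal F_{j-1}]\le e^{-m}. \tag{5}$$
Indeed, the first two validity conditions are $\mathcal F_{j-1}$-measurable. When they hold, all rows used by $H^W_j(\xi)$ lie in $\mathcal A_{j-1}$, so $\Lambda^jH^W_j(\xi)$ is conditionally $\mathcal N(0,I/m)$. Bounding the density by its maximum, any ball of radius $1/5$ has probability at most $(\sqrt e/5)^m\le e^{-m}$.

**Step 2: Factoring the transcript.** Write $\pi_j$ for the first $j$ rounds. The probability of a partial transcript $\pi$, given all data, factors as $\prod_if_{i,\pi}(X^i)$. Here $f_{i,\pi}$ is the probability that client $i$ sends its messages in $\pi$ when it is fed the others' messages. For a $j$-round transcript, this factor depends only on $\pi_{j-1}$ and the client's own last message.

Put
$$g_{i,\pi}=\mathbb E[f_{i,\pi}\mid W],\qquad g^{(j)}_{i,\pi}=\mathbb E[f_{i,\pi}\mid\mathcal F_j].$$
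Integrating each dataset independently against its conditional law gives
$$\sum_\pi\prod_ig^{(j)}_{i,\pi}=1, \tag{6}$$
where the sum is over transcripts of any fixed length.

**Step 3: Using privacy.** With probability at least $1-2nN\delta\ge0.9$,
$$f_{i,\pi_j}\le B_1\,g_{i,\pi_j}\qquad\text{for all }i,j. \tag{7}$$
To see this, fix $i$. Let $p_k$ be the law of the transcript given $W$ and the first $k$ samples of client $i$. Resampling the $k$-th sample shows that $p_k(E)\le e^\varepsilon p_{k-1}(E)+\delta$ for every $E$.

Let $E$ be the event that some prefix satisfies $p_k(\pi_j)>2e^\varepsilon p_{k-1}(\pi_j)$. Splitting at the first such prefix gives $p_k(E)\ge2e^\varepsilon p_{k-1}(E)$, and so $p_k(E)\le2\delta$. Since $p_n(\pi_j)/p_0(\pi_j)=f_{i,\pi_j}/g_{i,\pi_j}$, a union bound over $k$ and $i$ proves (7).

**Step 4: Clean rounds.** For a $j$-round transcript $\pi$, define
$$\tilde f_{i,\pi}=f_{i,\pi}\prod_{l=1}^j\mathbf 1\big\{f_{i,\pi_l}\le B_2\,g^{(l-1)}_{i,\pi_l}\big\},\qquad\tilde g_{i,\pi}=\mathbb E[\tilde f_{i,\pi}\mid W].$$
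Call round $j$ *clean* if every client $i$ satisfies
$$\text{(I)}\quad f_{i,\pi_j}\le B_2\,g^{(j-1)}_{i,\pi_j},\qquad\qquad\text{(II)}\quad\tilde g_{i,\pi_j}\le(1+1/N)\,g^{(j)}_{i,\pi_j}.$$

Fix $i$, $j$, a $(j-1)$-round transcript $\pi$ and a next message $y$ of client $i$. Write $f,g,\tilde f,\tilde g$ for this client's functions at $(\pi,y)$, and put $\mu_{\pi,y}=\mathbb E[f\mid\mathcal F_{j-1}]$.

Condition on $\mathcal F_{j-1}$. All thresholds in $\tilde f$ are then fixed. Lemma 1 applies to the rows in $\mathcal A_{j-1}$, with the other sample coordinates serving as $Y$. Part (a) and (4) give
$$\mathbb E\big[f\,\mathbf 1\{f\le B_1g,\ \text{(I) fails}\}\mid\mathcal F_{j-1}\big]\le\beta\mu_{\pi,y}. \tag{8}$$

Let $\bar g=\mathbb E[\tilde g\mid\mathcal F_j]$, so that $\bar g\le\mathbb E[f\mid\mathcal F_j]$. If (II) fails, then $\tilde g\le2N(\tilde g-\bar g)$. Apply the Poincaré inequality on the rows in $\mathcal A_j$, followed by Lemma 1(b) with (5). Since $\tilde f\le B_2\mu_{\pi,y}$, we obtain
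$$\mathbb E[(\tilde g-\bar g)^2\mid\mathcal F_{j-1}]\le4\nu\,e^{-m/(8\nu)}B_2\,\mu_{\pi,y}^2 .$$
For fixed $(\pi,y)$, condition (II) depends only on $W$. Cauchy–Schwarz and (4) therefore give
$$\mathbb E\big[\tilde f\,\mathbf 1\{\text{(II) fails}\}\mid\mathcal F_{j-1}\big]\le4N\sqrt{\nu B_2}\,e^{-m/(16\nu)}\mu_{\pi,y}\le\beta\mu_{\pi,y}. \tag{9}$$

Now consider the event that (7) holds, all rounds before $j$ are clean, and client $i$ violates (I) or (II) in round $j$. Sum out the other clients' round-$j$ messages and integrate their data given $W$. Because the earlier rounds are clean, their contribution for each $\pi$ is at most
$$\prod_{l\ne i}\tilde g_{l,\pi}\le e\prod_{l\ne i}g^{(j-1)}_{l,\pi}.$$
The right side is $\mathcal F_{j-1}$-measurable. Client $i$ either violates (I), which is covered by (8), or satisfies (I) in all rounds up to $j$ and violates (II), which is covered by (9). By (6), the event has probability at most
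$$2e\beta\;\mathbb E\sum_{\pi,y}\mu_{\pi,y}\prod_{l\ne i}g^{(j-1)}_{l,\pi}=2e\beta .$$
Hence some round is unclean with probability at most $0.1+2eNR\beta<0.16$.

**Step 5: The output.** Let $\hat v(\pi)$ be the output on transcript $\pi$. Using (II) in round $R$, and then (5) and (6),
$$\Pr[\text{all rounds clean},\ \hat v\text{ is }(R+1)\text{-valid}]\le e\,\mathbb E\sum_\pi\prod_ig^{(R)}_{i,\pi}\,\mathbf 1\{\hat v(\pi)\text{ is }(R+1)\text{-valid}\}\le e^{1-m}.$$
An $S$-valid vector is $(R+1)$-valid, and $0.16+e^{1-m}\le1/5$. ∎

We turn to the geometry. For two parameter pairs, write $\varrho=|s-s'|+2^{\max(s,s')}\|v-v'\|$.

**Lemma 5 (The expanding surface).** *Let $w=w(s,v)$ and $w'=w(s',v')$ with $s'\le s$.*

*(a) $\langle w-w',\partial_sw\rangle\ge c\min\{1,\varrho^2\}$ and $\|w-w'\|\ge c\min\{1,\varrho\}$.*

*(b) $\|\partial_sw\|\le C$, $\|\partial_vw\|_{\rm op}\le C2^s$ and $\|w-w'\|\le C\varrho$. Moreover,*
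$$\big\|w\big(\tfrac{s+s'}2,\tfrac{v+v'}2\big)-\tfrac12(w+w')\big\|\le C\varrho^2 .$$

*Proof.* For block $k$, put $a=\phi(s-k)$, $a'=\phi(s'-k)$ and $\omega=1-\langle\Psi(2^kv),\Psi(2^kv')\rangle$. This block contributes
$$\phi'(s-k)\big[(a-a')+a'\omega\big]\qquad\text{and}\qquad(a-a')^2+2aa'\omega$$
to the inner product and to $\|w-w'\|^2$, respectively. Both contributions are nonnegative.

Choose $k$ with $s-k\in[1/2,3/2)$. Since $\phi'\ge c$ on $[1/4,3/2]$, we have $a-a'\ge c\min\{1,s-s'\}$. This proves (a) if $s-s'>1/4$. Otherwise $a'\ge\phi(1/4)$, and Lemma 2 gives $\omega\ge c\min\{1,4^s\|v-v'\|^2\}$, which again proves (a).

For (b), differentiate along the segment between the parameter pairs. At each point, at most two blocks involve $\phi'$ or $\phi''$. Blocks with $k\ge s$ vanish, and the derivatives in $v$ sum geometrically over $k$. The first and second derivatives along the segment are thus at most $C\varrho$ and $C\varrho^2$. ∎

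**Lemma 6 (No early equilibrium).** *Let $W$ be regular, and let $z=(t,y)$ with $t\le3P$. Suppose some convex combination $\bar p$ of positions of atoms attaining $\Phi_W(z)$ satisfies $\|z-\bar p\|\le\gamma^2$. Then $\|y-w(M,v)\|\le1/20$ for some $v$ with $\operatorname{res}_W(v)\le1/10$.*

*Proof.* Consider only the finitely many atoms of positive weight, and let $\mathbb E$ denote their weighted average. By minimality, each has $\tau\ge t$. Also $\mathbb E(\tau-t)\le\gamma^2$, so atoms with $\tau\le t+\gamma$ have total weight at least $1-\gamma$. Any atom with $\tau\le t+1$ has $\operatorname{res}_W(v)\le1/10$, and hence $\|v\|\le1/M$.

**Step 1: Most weight is near one atom.** Choose an atom $*$ with the largest $s$, and let $\varrho_*$ denote $\varrho$ measured from it. If $s_*>2$, decreasing $s_*$ is feasible, so $\langle w_*-y,\partial_sw_*\rangle\le\gamma$. Thus $\mathbb E\langle w_*-w,\partial_sw_*\rangle\le C\gamma$, and Lemma 5(a) gives
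$$\mathbb E\min\{1,\varrho_*^2\}\le C\gamma. \tag{10}$$
If $s_*=2$, all atoms have $s=2$, and we choose $*$ with $\tau_*\le t+\gamma$. The left side of (10) is then at most $\gamma+(8/M)^2$, so (10) still holds.

Consequently, the set $I$ of atoms with $\varrho_*\le\gamma^{1/4}$ and $\tau\le t+\gamma$ has weight at least $1-C\sqrt\gamma$.

**Step 2: Every atom is near $z$.** Fix an atom $0$ in $I$, and put $r=\|z-p_0\|$. All atoms attain the same minimum, so
$$\|z-p\|^2=r^2+2\gamma(s-s_0)\le r^2+2\gamma .$$
Atoms in $I$ lie within $C\gamma^{1/4}$ of $p_0$, and all others lie within $2r+\sqrt{2\gamma}$ of it. Averaging gives
$$r\le\gamma^2+C\gamma^{1/4}+C\sqrt\gamma\,(2r+\sqrt{2\gamma}).$$
For small $\gamma$, this forces $r\le C\gamma^{1/4}$. Every atom therefore lies within $C\gamma^{1/4}$ of $z$ and has residual at most $1/10$. By Lemma 5(a), every pair has $\varrho\le C\gamma^{1/4}$.

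**Step 3: The atoms almost coincide.** Take two of them, and write $H=H^W$. By Lemma 3(b), the map
$$\xi\mapsto H(\xi)+\tfrac12\big(v-H(v)+v'-H(v')\big)$$
is a contraction of $\mathbb B$. Its fixed point $\tilde v$ satisfies
$$\operatorname{res}_W(\tilde v)\le\tfrac12\big(\operatorname{res}_W(v)+\operatorname{res}_W(v')\big),\qquad\big\|\tilde v-\tfrac12(v+v')\big\|\le\|v-v'\|/M .$$
So $(\frac{\tau+\tau'}2,\frac{s+s'}2,\tilde v)$ is feasible in (1). By Lemma 5(b), its position is $\frac12(p+p')+e$ with $\|e\|\le C(\varrho^2+\varrho/M)$.

Its objective value cannot be below the minimum. Expanding the square gives
$$\tfrac18\|p-p'\|^2\le\|e\|\,\big\|z-\tfrac12(p+p')\big\|+\tfrac12\|e\|^2 .$$
Hence $c\varrho^2\le C\gamma^{1/4}(\varrho^2+\varrho/M)$. For small $\gamma$, this yields $\varrho\le1/M\le\gamma^2$.

**Step 4: They have full depth.** Step 3 gives $\|y-w_*\|\le C\gamma^2\le1/20$. If $s_*<M$, increasing $s_*$ is feasible, so
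$$\gamma\le\langle w_*-y,\partial_sw_*\rangle\le C\gamma^2 .$$
This is false for small $\gamma$. Thus $s_*=M$. ∎

**Lemma 7 (The hard function).** *For regular $W$ and $W'$:*

*(a) $h_W$ is $C$-smooth and $C\sqrt M$-Lipschitz, and $|h_W(t,x)-\operatorname{hub}(x)|\le CM$.*

*(b) $\|h_W-h_{W'}\|_\infty\le CM^{3/2}\|W-W'\|_*$.*

*(c) If $\|\nabla h_W(t,x)\|\le b$, then $\|x-w(M,v)\|\le1/10$ for some $v$ with $\operatorname{res}_W(v)\le1/10$.*

*Proof.* We drop the subscript $W$ when it is fixed. Write $\Phi(z)=\frac12\|z\|^2-\psi(z)$, where
$$\psi(z)=\max_{\text{atoms}}\big\{\langle z,p\rangle-\tfrac12\|p\|^2+\gamma s\big\}.$$
The function $\psi$ is convex. Locally the maximum is over a compact set, so $\partial\psi(z)$ is the convex hull of the positions of the optimal atoms.

The maximizer defining $\Gamma(\theta)$ is $z=\operatorname{prox}_\psi(2\theta)$. It satisfies $z=2\theta-\bar p$ for some $\bar p\in\partial\psi(z)$, and
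$$\nabla\Gamma(\theta)=2(z-\theta)=z-\bar p=2(\theta-\bar p). \tag{11}$$
Since $2\operatorname{prox}_\psi-\mathrm{id}$ is nonexpansive, $\Gamma$ is $2$-smooth. Raising $\tau$ keeps an atom feasible, so $\Phi$, $\Gamma$ and $\Xi$ are nonincreasing in $t$.

(a) Put $V=\Gamma-\|x\|^2$. By (11), $\|\nabla_xV\|\le2\sqrt M$. The contraction $H^W$ has a fixed point, so for each $t\ge0$ there is an atom with $\tau=t$. Using its position $p$ in (1) gives
$$-\gamma M\le\Gamma(t,0)\le\|(t,0)-p\|^2\le M .$$
Thus $|V|\le81M$ for $t\ge0$ and $\|x\|\le40\sqrt M$. By smoothness, a forward step in $t$ lowers $V$ by at least $|\partial_tV|^2/4$. Hence $|\partial_tV|\le C\sqrt M$ on this region.

It follows that, on $t\ge0$, the function $\Xi$ is $C$-smooth and $C\sqrt M$-Lipschitz, with $|\Xi-\operatorname{hub}|\le81M$. The difference of the two brackets in (2) is
$$J=bP+\Xi(t+P,x)-\Xi(t,x)\in[238M,\,400M].$$
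Also $|\chi'|\le C/\sqrt M$, and $\chi'$ is $C/M$-Lipschitz. The values and gradients of (2) agree at $t=0$ and $t=P$. The product rule now proves (a).

(b) Put $\eta=\|W-W'\|_*$, so that $|\operatorname{res}_W-\operatorname{res}_{W'}|\le\eta$. Raising $\tau$ by $60P\eta$ turns an atom for $W'$ into an atom for $W$. Therefore
$$\Xi_W(t+60P\eta,x)\le\Xi_{W'}(t,x).$$
The Lipschitz bound, symmetry and $P=O(M)$ give (b).

(c) We may take $t\in[0,P]$. Then
$$\partial_th=b+\chi\,\partial_t\Xi(t,x)+(1-\chi)\,\partial_t\Xi(t+P,x)-\chi'J .$$
The last three terms are nonpositive and $\partial_th\ge-b$, so each has magnitude at most $2b$. Since $\chi'=\pi\sqrt{\chi(1-\chi)/M}$ and $J\ge238M$, we get $\min\{\chi,1-\chi\}\le b^2/M$.

Let $t^*\in\{t,t+P\}$ be the argument whose weight in (2) is at least $1/2$. Then
$$|\partial_t\Xi(t^*,x)|\le4b,\qquad\|\nabla_x\Xi(t^*,x)\|\le2\big(b+Cb^2/\sqrt M\big)\le4b .$$
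So $\|\nabla\Xi(t^*,x)\|\le6b=\gamma^2$.

If $\|x\|\ge20\sqrt M$, then $\|\nabla_x\Xi\|\ge(40-2-8.1)\sqrt M$, a contradiction. Hence $\Xi=\Gamma$ near $(t^*,x)$. By (11), the corresponding maximizer $z$ satisfies $\|z-\bar p\|\le\gamma^2$ and $\|z-(t^*,x)\|\le\gamma^2/2$. Its first coordinate is at most $3P$, so Lemma 6 proves (c). ∎

**Completing the proof of Theorem 2.** Use the loss (3) and the family of all $\mathcal D_W$ with $W$ regular. We first work at accuracy $\alpha_0=b/2$.

*Sampling noise.* For $X=W+\kappa Z$, we have $\|X^\circ-W\|_*\le2\kappa\|Z\|_*$. Lemmas 3(a) and 7(b) give $\mathbb E\|\ell(\cdot;X)-h_W\|_\infty\le CM^{-1/2}$.

An $L'$-smooth function bounded in absolute value by $\eta$ has squared gradient norm at most $4L'\eta$, as one gradient step shows. For $M\ge M_0$, it follows that
$$\mathbb E\sup_\theta\|\nabla\ell(\theta;X)-\nabla h_W(\theta)\|^2\le CM^{-1/2}\le(b/16)^2 .$$
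Hence
$$\sup_\theta\|\nabla F-\nabla h_W\|\le b/16,\qquad\mathbb E\sup_\theta\|\nabla\ell-\nabla F\|^2\le\alpha_0^2/16. \tag{12}$$

*Decoding.* From an output $\hat\theta=(t,x)$, the server computes a minimizer $\hat v\in\mathbb B$ of $\|x_{M-2}-\Psi(2^{M-2}\hat v)\|$, where $x_{M-2}$ is block $M-2$ of $x$. This does not require knowledge of $W$.

Suppose $W$ is regular and $\|\nabla F(\hat\theta)\|\le\alpha_0$. By (12) and Lemma 7(c), some $v$ with $\operatorname{res}_W(v)\le1/10$ satisfies
$$\|\Psi(2^{M-2}v)-\Psi(2^{M-2}\hat v)\|\le1/5 .$$
Lemma 2 gives $\|v-\hat v\|\le2^{2-M}\le\Lambda^{-S}/20$. By Lemma 3(c), $\hat v$ is $S$-valid.

A standard Gaussian table is regular with probability at least $0.95$. So, by Lemma 4, every private protocol with $R<S$ has some regular $W$ on which it reaches accuracy $\alpha_0$ with probability at most $0.2/0.95<1/4$.

*Rescaling.* By Lemma 7(a), there is an absolute $C_0\ge1$ such that every loss, and every average of losses, is $C_0$-smooth and $C_0\sqrt M$-Lipschitz, with initial gap at most $C_0M$. Set
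$$M=\lfloor(\alpha_0/C_0)^2T\rfloor,\qquad r=\frac{C_0\alpha}{\alpha_0L},$$
and replace $\ell(\theta;X)$ by $(\alpha r/\alpha_0)\,\ell(\theta/r;X)$. Assumptions 1–3 now hold, and accuracy $\alpha_0$ becomes accuracy $\alpha$.

By (4), $m$ is polynomial in $Q$. So the dimension $1+2DM$ is at most $Q^C$, and $S\ge\lfloor cT/\log Q\rfloor$. Any extra coordinates are ignored by the loss. If $M<M_0$ or $S=0$, then $\lfloor cT/\log Q\rfloor=0$ for small enough $c$, and the zero loss suffices. This proves part 1.

The inequality in part 2 is (12) after rescaling. Each sample loss has initial gap at most $\Delta$, so gradient descent finds an $\alpha/2$-stationary point of it in $O(T)$ steps. By Markov's inequality, $\sup_\theta\|\nabla\ell-\nabla F\|\le\alpha/2$ with probability at least $3/4$. That point is then $\alpha$-stationary for $F$. ∎

### A.5 Proof of Theorem 3

The hypotheses give $Q\le4n$. Theorem 2 and $T\ge C\log n$ therefore imply $R^*=\Omega(T/\log n)$.

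For the upper bound, apply Theorem 1 with $K=\lceil\frac18\log_2n\rceil$ and $R=\lceil64T/K\rceil$. The first term is at most $\alpha^2/8$. Since $4^K\le4n^{1/4}$, $G^2=T\alpha^2$ and $R\le65T\le N$, the second term is
$$O\Big(\alpha^2\Big[\frac T{n^{3/4}}+\frac{T^2d\log(2/\delta)}{n^{7/4}\varepsilon^2N}\Big]\Big).$$
This is at most $\alpha^2/8$ when the constant in the hypotheses is large enough. Markov's inequality gives success probability at least $3/4$, using $R=O(T/\log n)$ rounds. ∎
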